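# The Limits of Single-Trajectory Exploration in POMDPs: $\log(1/\gamma)$ for Sensing, $\log\log T$ for Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploring agent is often judged by the entropy of the states it visits in one trajectory of length $T$. Under partial observability this objective is hidden from the agent, and it is NP-hard to optimize even when states are observed. We determine the price of both obstacles. For every $\gamma$-observable sensor, we construct a function of the observations whose expectation tracks the latent entropy with a gap of at most $\log(1/\gamma)+4$, for all dynamics and all policies. This is optimal up to an additive constant, whereas the observation entropy can have a gap of order $\log T$. We then give a quasi-polynomial-time algorithm that, from the sensor and polynomially many episodes, finds a policy whose latent entropy is within $\log\log T+O(1)$ of the optimum. Unless NP has randomized quasi-polynomial-time algorithms, this loss cannot be reduced to $(1-\varepsilon)\log\log T$, even in known deterministic MDPs with time-dependent transitions. In fully observed MDPs, we attain $3\log\log T+O(1)$ in polynomial time.

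## 1 Introduction

Since Hazan et al. (2019), state entropy maximization has become a standard approach to exploration without rewards (e.g., Liu & Abbeel, 2021; Seo et al., 2021). Most of its theory concerns the entropy of the *expected* state distribution. That quantity can be large even if each episode stays in a single state. Mutti et al. (2022) therefore proposed the expected entropy of the states visited in *one* trajectory. They proved that optimizing it is NP-hard and left tractable approaches to future work.

Partial observability adds a second obstacle, because the agent cannot evaluate this entropy. Zamboni et al. (2024a) replace it with the entropy of the observed sequence, possibly with a regularizer computed from the sensor. They report that the replacement works for accurate sensors and can fail for noisy ones. Inverting the sensor is not an obvious remedy, as a trajectory may be far too short to estimate a histogram over the states. This leaves the following question.

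<p align="center"><i>How much latent entropy must an agent lose to noisy sensing, and how much to bounded computation?</i></p>

We answer it for $\gamma$-observable sensors, with no assumption on the dynamics. An objective computed from one observed trajectory must, in the worst case, have a gap of $\log(1/\gamma)\pm O(1)$, however many states there are. An agent that learns the dynamics across episodes avoids this loss. What remains is a computational loss of $(1\pm o(1))\log\log T$, on an objective that ranges over $[0,\log T]$. To our knowledge, no general guarantee with loss $o(\log T)$ was known for single-trajectory entropy in quasi-polynomial time, even under full observability.

**Contributions.**

- In Section 4, we construct an objective based on deconvolved visit counts and bound its gap by $\log(1/\gamma)+4$. We prove a lower bound of $\log(1/\gamma)-\log4$ for all observation objectives.
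- In Section 5, we maximize the latent entropy up to $\log\log T+O(1)$ in quasi-polynomial time, with known or unknown transitions. For MDPs, we obtain $3\log\log T+O(1)$ in polynomial time with a policy that remembers one past state.
- In Section 6, we prove that the leading term $\log\log T$ is optimal.

## 2 Preliminaries

**Notation.** Logarithms are natural, $H$ is the Shannon entropy, and $[T]=\{1,\dots,T\}$. We assume $T\ge2$ and write
$$k:=\lfloor\log_2T\rfloor+1,\qquad\text{so that}\qquad \log k=\log\log T+O(1).$$
The symbol $\bar{\mathbb E}$ denotes expectation over a trajectory and an independent uniform time $t\in[T]$. Running times are measured with $T$ in unary.

A POMDP has finite sets $\mathcal S,\mathcal X,\mathcal A$ of states, observations and actions, with $S:=|\mathcal S|$. The first state is $s_1\sim\mu$. At time $t$ the agent sees $x_t\sim\mathbb O(\cdot|s_t)$ and takes an action $a_t$, after which $s_{t+1}\sim\mathbb P_t(\cdot|s_t,a_t)$. Transitions may depend on time. A policy draws $a_t$ given the history $(x_1,a_1,\dots,x_t)$. An MDP is the case $x_t=s_t$.

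The sensor $\mathbb O$ is *$\gamma$-observable*, for $\gamma\in(0,1]$, if
$$\sum_x\Big|\sum_s v(s)\,\mathbb O(x|s)\Big|\ge\gamma\|v\|_1\qquad\text{for all }v\in\mathbb R^{\mathcal S}.$$
Even-Dar et al. (2007) and Golowich et al. (2022) require this only when $\sum_sv(s)=0$. The two versions of $\gamma$ differ by a factor of at most 3. Write $(\mathbb Og)(s)=\sum_x\mathbb O(x|s)g(x)$. By duality,
$$\text{for every }f\in\mathbb R^{\mathcal S}\text{ there is }g\text{ with }\mathbb Og=f\text{ and }\|g\|_\infty\le\|f\|_\infty/\gamma.\tag{1}$$
An example is the *erasure sensor*, which shows the state with probability $\gamma$ and a blank symbol otherwise.

We use two results on $\gamma$-observable POMDPs.

**Fact 2.1** (Golowich et al., 2022). *There is an absolute constant $C$ such that the following hold.*

*(a) Let the state at some time have an arbitrary law $b$, and follow any policy for $L\ge C\gamma^{-4}\log(S/\delta)$ steps. Compute the posterior of the final state from these $L$ actions and observations, once with prior $b$ and once with the uniform prior. The expected $\ell_1$ distance between the two posteriors is at most $\delta$.*

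*(b) For a known model and additive rewards in $[0,1]$ that depend on the time and the observation, an $\epsilon$-optimal policy can be computed in time $(|\mathcal X||\mathcal A|)^{O(\gamma^{-4}\log(ST/\epsilon))}$.*

## 3 Problem Formulation

Let $N_t(s)$ be the number of visits to $s$ up to time $t$. Put $N(s)=N_T(s)$ and $n_t=N_t(s_t)$. The *latent entropy* of a policy is
$$J(\pi):=\mathbb E^\pi\big[H(N/T)\big]=\log T-\frac1T\,\mathbb E^\pi\sum_sN(s)\log N(s).$$
Let $J^*$ be its maximum over all history-dependent policies, attained by $\pi^*$. Since $\sum_t\log n_t=\sum_s\log N(s)!$ and $N\log N-N\le\log N!\le N\log N$, we have
$$J(\pi)\le\log T-\bar{\mathbb E}^\pi\log n_t\le J(\pi)+1.\tag{2}$$

An *observation objective* is a function $F$ of the observations and actions of one episode. It may depend on $\mathbb O$ and $T$, but not on the dynamics or the policy. Its *gap* is
$$\operatorname{gap}(F):=\sup\big(\mathbb E^\pi F-J(\pi)\big)-\inf\big(\mathbb E^\pi F-J(\pi)\big),$$
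where both extrema range over all $\mu$, $\mathbb P$ and $\pi$. Within any policy class, an $\eta$-optimal policy for $\mathbb E^\pi F$ is $(\eta+\operatorname{gap}(F))$-optimal for $J$.

With $\hat p_X$ the empirical distribution of the observations, the objectives optimized by Zamboni et al. (2024a) have the form
$$F=H(\hat p_X)+\sum_x\hat p_X(x)\,b(x)\tag{3}$$
for a fixed vector $b$.

Our first goal is the smallest possible gap. Our second is the smallest loss $J^*-J(\pi)$ that an efficient algorithm can guarantee.

## 4 A Sharp Characterization of Observation Objectives

We start from an inverse of the sensor whose total variance does not grow with $S$.

**Lemma 4.1** (Bounded Inverse). *If $\mathbb O$ is $\gamma$-observable, there is a matrix $G$ such that, for all $s,s',x$,*
$$\sum_{x'}\mathbb O(x'|s')\,G(s,x')=\mathbb 1(s=s'),\qquad\sum_{s''}G(s'',x)^2\le\gamma^{-2}.$$

*Proof.* For each $\sigma\in\{\pm1\}^{\mathcal S}$, use (1) to choose $g_\sigma$ with $\mathbb Og_\sigma=\sigma$ and $\|g_\sigma\|_\infty\le1/\gamma$. Set $G(s,x)=\mathbb E_\sigma[\sigma(s)g_\sigma(x)]$ for uniform $\sigma$. The coordinates of $\sigma$ are orthonormal. This gives the first identity, and the second claim is Bessel's inequality. ∎

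A suitable $G$ can be found by a convex program that minimizes the largest column norm.

By (2), we would like to know $\log n_t$. Unbiased estimates of the counts can be negative, and the dynamics may steer the agent to the states where they are worst. We instead maintain estimates $w_t(s)$ of the *reciprocal* counts. If states were observed, the update below would be $w\mapsto w-w^2$ at the current state, which raises $1/w$ by about one.

> **Algorithm 1: Deconvolved Count Entropy**
>
> **Input:** $\mathbb O$, $G$, observations $x_1,\dots,x_T$.
>
> 1. Set $w_1(s)=\gamma/2$ for all $s$.
> 2. For $t=1,\dots,T$:
>    - choose $g_t$, as a function of $w_t$, such that $(\mathbb Og_t)(s)=\log(Tw_t(s))$ for all $s$;
>    - set $w_{t+1}(s)=\min\{\gamma/2,\ w_t(s)-w_t(s)^2G(s,x_t)\}$ for all $s$.
>
> **Output:** $F_{\rm dec}=\frac1T\sum_tg_t(x_t)$.

**Theorem 4.2** (Dimension-Free Approximation). *For every POMDP with a $\gamma$-observable sensor and every policy $\pi$,*
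$$J(\pi)-\log(10/\gamma)\ \le\ \mathbb E^\pi F_{\rm dec}\ \le\ J(\pi)+1+\log2.$$
*In particular, $\operatorname{gap}(F_{\rm dec})\le\log(1/\gamma)+4$.*

*Proof.* All weights are positive because $|w_tG|\le1/2$. Let $\mathcal F_t$ be generated by $s_{\le t},x_{<t},a_{<t}$. Then $w_t$ and $N_t$ are $\mathcal F_t$-measurable, and $\mathbb E[G(s,x_t)|\mathcal F_t]=\mathbb 1(s=s_t)$. With $R_t:=n_tw_t(s_t)$,
$$\mathbb EF_{\rm dec}=\bar{\mathbb E}\log(Tw_t(s_t))=\log T-\bar{\mathbb E}\log n_t+\bar{\mathbb E}\log R_t.$$
By (2) and Jensen's inequality, it suffices to show
$$\bar{\mathbb E}R_t\le2\qquad\text{and}\qquad\bar{\mathbb E}[1/R_t]\le10/\gamma.$$

For the first bound, let $\Phi_t=\sum_sN_t(s)^2w_{t+1}(s)$. Dropping the minimum in the update gives
$$\mathbb E[\Phi_t|\mathcal F_t]\le\Phi_{t-1}+(2n_t-1)w_t(s_t)-n_t^2w_t(s_t)^2\le\Phi_{t-1}+2R_t-R_t^2.$$
Since $\Phi_0=0\le\Phi_T$, we get $(\bar{\mathbb E}R_t)^2\le\bar{\mathbb E}R_t^2\le2\bar{\mathbb E}R_t$.

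For the second bound, let $U_t(s)=1/w_t(s)-2/\gamma\ge0$. Fix $s$ and abbreviate $W=1/w_t(s)$ and $G=G(s,x_t)$. Then
$$U_{t+1}=\max\{0,U_t+D\},\qquad D=\frac{GW}{W-G}=G+\frac{G^2}{W-G}.$$
We have $|D|\le2|G|$ and $W-G\ge U_t$, so $U_{t+1}^2\le U_t^2+2U_tG+6G^2$. Define
$$\Psi_t=\sum_s\frac{U_{t+1}(s)^2}{N_t(s)+1},\qquad Q_t=\frac{U_t(s_t)}{n_t+1}.$$
Summing over $s$ and applying Lemma 4.1,
$$\mathbb E[\Psi_t|\mathcal F_t]-\Psi_{t-1}\le-\frac{U_t(s_t)^2}{n_t(n_t+1)}+\frac{2U_t(s_t)}{n_t+1}+\frac6{\gamma^2}\le-Q_t^2+2Q_t+\frac6{\gamma^2}.$$
Since $\Psi_0=0\le\Psi_T$, we get $\bar{\mathbb E}(Q_t-1)^2\le7/\gamma^2$, and hence $\bar{\mathbb E}Q_t\le4/\gamma$. The bound follows from $1/R_t\le2Q_t+2/\gamma$. ∎

Since $F_{\rm dec}$ depends only on observations, it can replace (3) in the policy gradient method of Zamboni et al. (2024a). Its terms are also bounded independently of $S$. The proof gives $2/\gamma\le1/w_t\le2T/\gamma$, so by (1) each $g_t$ can be chosen within $\gamma^{-1}\log T$ of the constant $\log(\gamma T/2)$.

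The theorem uses observability only through the two properties of $G$. Taking the pseudo-inverse for $G$, it also holds with $\gamma$ replaced by the $S$-th singular value of $\mathbb O$.

**Theorem 4.3** (Limits of Observation Objectives). *Consider the erasure sensor with $S\ge T\ge1/\gamma$ and two actions.*

*(a) Every observation objective has $\operatorname{gap}(F)\ge\log(1/\gamma)-\log4$.*

*(b) Every objective of the form (3) has $\operatorname{gap}(F)\ge(1-\gamma)\log T-\log4$.*

*Proof.* Let $\mu$ be uniform. In the environment $\mathbb M_1$, the action *stay* keeps the state and the action *move* redraws it uniformly. In $\mathbb M_2$, both actions redraw it. When the states are independent and uniform, $\mathbb EN(s_t)\le2$, so $J\ge\log(T/2)$.

(a) Consider the policy that moves exactly when its observation is not blank. Each drawn state is shown at most once, so observations and actions have the same joint law in $\mathbb M_1$ and $\mathbb M_2$. Hence $\mathbb EF$ is the same in both. In $\mathbb M_2$ we have $J\ge\log(T/2)$. In $\mathbb M_1$ the expected number of distinct states is at most $1+\gamma T$, so $J\le\log(2\gamma T)$.

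(b) In $\mathbb M_1$, compare always moving with always staying. The first policy has a latent entropy larger by at least $\log(T/2)$. Both have the same $\mathbb E\hat p_X$, so the linear terms agree. Both have $0\le\mathbb EH(\hat p_X)\le\log2+\gamma\log T$. ∎

## 5 Near-Optimal Planning for the Latent Entropy

Theorem 4.2 supplies an objective, but it does not guarantee that a gradient method finds its maximum. We now give an algorithm with a global guarantee.

**Theorem 5.1** (Planning in Observable POMDPs). *Given a $\gamma$-observable POMDP, one can compute a policy with*
$$J(\pi)\ge J^*-\log k-6$$
*in time $(|\mathcal X||\mathcal A|)^{O(\gamma^{-4}\log T\log(ST))}$ times a polynomial in the input length.*

Give the visit at time $t$ the *level* $\lfloor\log_2n_t\rfloor$. By (2), entropy is large when the average level is small, and each state has at most $2^\ell$ visits of level $\ell$. Our linear program chooses levels freely and minimizes their average. It imposes the capacities $2^\ell$ only in conditional expectation over dyadic intervals. Every suffix of the episode is a union of at most $k$ such intervals, which accounts for the loss $\log k$.

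**Windows.** Put $\delta=1/(10ST^3)$ and $L=\lceil C\gamma^{-4}\log(S/\delta)\rceil$. Divide time into consecutive blocks of length $L$. For $t$ in block $i$, let $\sigma(t)=\max\{0,(i-2)L\}$.

The *window* $z_t$ consists of $t$ and $(a_{\sigma(t)},x_{\sigma(t)+1},\dots,a_{t-1},x_t)$. It is the whole history when $\sigma(t)=0$. Let $e_t$ count the visits to $s_t$ in the current block, up to and including time $t$. Let $\beta(s,e|z_t)$ be the posterior of $(s_t,e_t)$ given $z_t$, computed from a uniform prior on $s_{\sigma(t)}$, or from $\mu$ when $\sigma(t)=0$. Finally, let $\mathcal G_t$ be generated by the history up to $x_t$ and the latent states up to time $\sigma(t)$.

**Lemma 5.2** (Forgetting). *Under every policy, $\mathbb E\|\operatorname{Law}(s_t,e_t|\mathcal G_t)-\beta(\cdot|z_t)\|_1\le2\delta$.*

The *window model* draws $x_1$ from its true law and later observations from
$$\hat P(x|z_t,a)=\sum_{s,e,s'}\beta(s,e|z_t)\,\mathbb P_t(s'|s,a)\,\mathbb O(x|s').$$
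Lemma 5.2 implies
$$\mathbb E\|\operatorname{Law}(x_{t+1}|\mathcal G_t,a_t)-\hat P(\cdot|z_t,a_t)\|_1\le2\delta.\tag{4}$$

**Contexts.** The *context* $c_t$ lists the windows at the times $2^j\lfloor t/2^j\rfloor$ for $0\le j<k$, with $z_0$ empty. It contains $z_t$, and $c_{t+1}$ is a function of $(c_t,a_t,x_{t+1})$.

For $\tau\in[T]$, let $I_\tau=[\tau,\tau+2^\nu)\cap[T]$, where $2^\nu$ is the largest power of two dividing $\tau$. Binary expansion gives two properties:

- If $t\in I_\tau$, then $c_t$ determines $c_\tau$.
- Every interval $[u,T]$ is a disjoint union of at most $k$ intervals $I_\tau$.

**The program.** A *plan* consists of a policy $\pi(a|c)$ and a kernel $\rho(\ell|c,s,e)$ supported on the levels $\ell\in\{0,\dots,k-1\}$ with $2^{\ell+1}>e$. We call a pair $m=(s,\ell)$ a *mark*. Under a plan, contexts in the window model form a Markov chain, and a context $c$ with current window $z$ emits a mark with probability
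$$\varphi(s,\ell|c)=\sum_e\beta(s,e|z)\,\rho(\ell|c,s,e).$$
Hats denote probabilities and expectations in this chain. Define
$$\psi_\tau(m|c)=\hat{\mathbb E}\Big[\sum_{t\in I_\tau}\varphi(m|c_t)\,\Big|\,c_\tau=c\Big],\qquad o_\tau(c)=\sum_{s,\ell}\big(\psi_\tau(s,\ell|c)-2^\ell\big)_+.$$
The algorithm solves
$$\min_{\pi,\rho}\ \frac{\log2}T\sum_t\hat{\mathbb E}\,\ell_t\qquad\text{subject to}\qquad\sum_\tau\hat{\mathbb E}\,o_\tau(c_\tau)\le1,\tag{5}$$
and returns $\pi$. The levels are never needed to execute the policy.

Problem (5) is a linear program in the probabilities $\hat p_t(c,a)$ and $\hat p_t(c,s,e,\ell)$. These obey the usual flow equations and $\sum_\ell\hat p_t(c,s,e,\ell)=\hat p_t(c)\beta(s,e|z)$. Any nonnegative solution on the allowed levels yields a plan by conditioning. By the first property of contexts,
$$\hat p_\tau(c)\,\psi_\tau(m|c)=\sum_{t\in I_\tau}\ \sum_{c'\text{ determining }c}\hat p_t(c',m),\tag{6}$$
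which is linear. Slack variables express the positive parts. There are $(|\mathcal X||\mathcal A|)^{O(kL)}$ contexts at each time, which gives the running time.

The last ingredient converts a bound on collisions within levels into a bound on entropy, without paying for the number of levels. Lemmas 5.2 and 5.3 are proved in Appendix A.

**Lemma 5.3** (Collisions). *Let $C_0,\dots,C_{k-1}\ge0$ have sum $N$, and let $\kappa>0$. Then*
$$N\log N\le\sum_\ell C_\ell\log(\kappa2^\ell)+\sum_\ell\frac{C_\ell^2}{\kappa2^\ell}+\frac32N.$$

*Proof of Theorem 5.1.*

*Step 1: comparing marginals.* Consider any policy in the real POMDP together with random levels $\ell_t$. Suppose that $\operatorname{Law}(a_t|c_t)=\pi$ and $\operatorname{Law}(\ell_t|c_t,s_t,e_t)=\rho$ for a plan $(\pi,\rho)$.

By Jensen's inequality, Lemma 5.2 and (4) remain valid when $\mathcal G_t$ is replaced by $c_t$. Each transition therefore adds at most $2\delta$ to the $\ell_1$ distance between the real and modeled laws of the context. Drawing the mark adds another $2\delta$. Thus
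$$\|\operatorname{Law}(c_t,s_t,\ell_t)-\hat p_t\|_1\le2T\delta.\tag{7}$$
In particular, the cost in (5) differs from $(\log2)\,\bar{\mathbb E}\ell_t$ by at most $1/5$.

*Step 2: the program has a cheap solution.* Run $\pi^*$ with $\ell_t=\lfloor\log_2n_t\rfloor$. These levels are allowed because $2^{\ell_t+1}>n_t\ge e_t$. Define a plan by the conditional laws in Step 1, completing it arbitrarily on null events.

Each mark $(s,\ell)$ occurs at most $2^\ell$ times on every trajectory. So, when real probabilities are substituted in (6), all the positive parts vanish. By (7) and $\sum_\ell2^\ell\le2T$, the constraint in (5) has value at most
$$T\,(T+2ST)\,2T\delta\le1.$$
The plan is feasible, and by (2) its cost is at most $\log T-J^*+1/5$.

From now on, run the optimal plan of (5) in the real POMDP, drawing levels from $\rho$ with fresh randomness. Step 1 gives
$$(\log2)\,\bar{\mathbb E}\ell_t\le\log T-J^*+2/5.\tag{8}$$

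*Step 3: distant collisions.* Fix $t$, let $m_t=(s_t,\ell_t)$, and let $u$ be the first time of the second block after the block of $t$. Let $f_t$ count the times $j\in[u,T]$ with $m_j=m_t$. We claim that
$$\mathbb E[2^{-\ell_t}f_t]\le k+2.\tag{9}$$

We may assume $u\le T$. Let
$$V_j(m|c)=\hat{\mathbb E}\Big[\sum_{j'\ge j}\varphi(m|c_{j'})\,\Big|\,c_j=c\Big]\in[0,T].$$
For $j\ge u$ we have $\sigma(j)\ge t$. Hence $m_t$ is determined by $\mathcal G_j$ and by randomness that does not affect the process. Lemma 5.2, inequality (4) and the Bellman equation for $V$ show that
$$\mathbb E\big[\mathbb 1(m_j=m_t)+V_{j+1}(m_t|c_{j+1})\,\big|\,\mathcal G_j,m_t\big]-V_j(m_t|c_j)$$
has expected absolute value at most $2\delta(1+T)$. Multiplying by $2^{-\ell_t}\le1$ and telescoping,
$$\mathbb E[2^{-\ell_t}f_t]\le\mathbb E[2^{-\ell_t}V_u(m_t|c_u)]+4T^2\delta.$$

Split $[u,T]$ into at most $k$ intervals $I_\tau$. For every mark,
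$$V_u(s,\ell|c)\le k2^\ell+\eta(c),\qquad\eta(c):=\sum_\tau\hat{\mathbb E}[o_\tau(c_\tau)\,|\,c_u=c],$$
where the sum is over these intervals. We have $\eta\le T$ because $o_\tau\le|I_\tau|$, and $\hat{\mathbb E}\eta(c_u)\le1$ by feasibility. Then (7) gives $\mathbb E\eta(c_u)\le1+2T^2\delta$, which proves (9).

*Step 4: entropy.* For $b\in\{0,1\}$, let $C(s,\ell,b)$ count the occurrences of the mark $(s,\ell)$ in blocks of parity $b$. Two such occurrences lie either in one block or at least two blocks apart. In the first case the pair is counted by $e$ at its later time, and in the second by $f$ at its earlier time. Using $e_t<2^{\ell_t+1}$ and (9),
$$\mathbb E\sum_{s,\ell,b}\frac{C(s,\ell,b)^2}{2^\ell}\le2\sum_t\mathbb E[2^{-\ell_t}(e_t+f_t)]\le2T(k+4)\le10kT.$$
Apply Lemma 5.3 with $\kappa=10k$ to each pair $(s,b)$. Merging the two parities increases $\sum N\log N$ by at most $T\log2$. With (8),
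$$\log T-J(\pi)\le\Big(\log T-J^*+\frac25\Big)+\log(10k)+1+\frac32+\log2.$$
The constants sum to less than 6. ∎

A standard model-learning argument, given in Appendix A, removes the need to know the dynamics.

**Corollary 5.4** (Unknown Transitions). *Suppose only $\mathbb O$ and $\gamma$ are known. With $\operatorname{poly}(S,|\mathcal A|,T,1/\gamma,\log(1/\zeta))$ episodes, one can find a policy such that $J(\pi)\ge J^*-\log k-7$ with probability at least $1-\zeta$. The running time is that of Theorem 5.1, up to polynomial factors.*

**Observed States.** Contexts have quasi-polynomial size even in an MDP. In that case we can trade a constant factor in the loss for polynomial time.

Call $v_t=(t,s_t)$ a *node*, and let $v_0$ be a dummy node. An *anchor policy* stores one node, its anchor, which is initially $v_0$. On reaching $v_t$, it decides at random, from the anchor and $v_t$, whether $v_t$ becomes the new anchor. It then draws an action given the updated anchor and $v_t$.

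**Theorem 5.5** (Polynomial-Time Planning in MDPs). *Given an MDP, one can compute in deterministic polynomial time an anchor policy with $J(\pi)\ge J^*-3\log k-3$.*

*Proof.* Anchor policies are the Markov policies of an extended MDP of polynomial size, with two decisions per step. Let $\mathcal K$ be its occupancy polytope. Every history-dependent way of choosing actions and anchors gives a point of $\mathcal K$, and every $\omega\in\mathcal K$ is realized by an anchor policy $\pi_\omega$ (Puterman, 1994, Theorem 5.5.1). Write $\omega(u,v)$ for the probability that $u$ and $v$ are consecutive anchors, and $\langle\omega,r\rangle=\sum_{u,v}\omega(u,v)r(u,v)$.

For $s\in\mathcal S$ and $\lambda\in[T]$, let $q_{s,\lambda}(v)$ equal $1/\lambda$ if the state of $v$ is $s$, and zero otherwise. Flag each anchor $v$ independently with probability $q_{s,\lambda}(v)$. Let $h_{s,\lambda}(v)$ be the probability, when $\pi_\omega$ is started with $v$ as its new anchor, that $v$ or a later anchor is flagged. By convention, $h_{s,\lambda}(v_0)=0$. Define the reward
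$$r_\omega(u,v)=\frac1T\sum_{s,\lambda}\Big[\tfrac12\big(h_{s,\lambda}(u)-h_{s,\lambda}(v)\big)^2+q_{s,\lambda}(v)\big(1-h_{s,\lambda}(v)\big)^2\Big].$$
It lies in $[0,2S]$ and is computable by backward induction. We show that one fixed $\omega^*\in\mathcal K$ satisfies, for all $\omega\in\mathcal K$,
$$\langle\omega,r_\omega\rangle\le J(\pi_\omega)+1,\qquad\langle\omega^*,r_\omega\rangle\ge J^*-\log(6k^3).\tag{10}$$

*First inequality.* Fix $(s,\lambda)$ and drop the subscripts. The anchors form a Markov chain. Let $h_1,\dots,h_n$ be the values of $h$ at the anchors after $v_0$, and put $h_0=h_{n+1}=0$. Then
$$\tfrac12\sum_{i=0}^n(h_i-h_{i+1})^2=\sum_{i=1}^nh_i(h_i-h_{i+1}).$$
Let $h^+(v)$ be the expected next value after the anchor $v$. We have $h-h^+=q(1-h^+)\ge q(1-h)$, and therefore
$$h(h-h^+)+q(1-h)^2\le h-h^+.$$
So the contribution of $(s,\lambda)$ to $T\langle\omega,r_\omega\rangle$ is at most $\mathbb E\sum_{i=1}^n(h_i-h_{i+1})=\mathbb Eh_1$. This is the probability that some anchor is flagged, which is at most $\mathbb E\min\{1,N(s)/\lambda\}$. The inequality follows from $\sum_{\lambda=1}^T\min\{1,N/\lambda\}\le N+N\log(T/N)$.

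*Second inequality.* Let $p_j=k^{-2}$ for $1\le j<k$, and let $p_0=1-(k-1)/k^2$. To define $\omega^*$, draw $j\sim p$, follow $\pi^*$, and take the nodes at multiples of $2^j$ as anchors.

Fix a trajectory of $\pi^*$ and a pair $(s,\lambda)$, and put $N=N(s)$ and $M=\max_th(v_t)$. Let $E_j$ be the sum of the squared increments of $h$ between consecutive multiples of $2^j$. Every time is reached from 0 by at most one increment of each scale. Cauchy–Schwarz gives
$$M^2\le\Big(\sum_j1/p_j\Big)\sum_jp_jE_j\le k^3\sum_jp_jE_j.$$
With $\kappa=2k^3$, the contribution of $(s,\lambda)$ on this trajectory, averaged over $j$, is at least
$$\frac{M^2}\kappa+p_0\frac N\lambda(1-M)^2\ge p_0\,\frac N{\lambda+\kappa N}.$$
For $N\ge1$, comparison with an integral gives
$$\sum_{\lambda=1}^T\frac N{\lambda+\kappa N}\ge N\log\frac T{(1+\kappa)N}.$$
Hence $\langle\omega^*,r_\omega\rangle\ge p_0(J^*-\log(3k^3))$. Since $(1-p_0)\log T\le\log2$, this proves (10).

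*Algorithm.* Run lazy online gradient ascent: let $\omega_i$ be the Euclidean projection of $\alpha\sum_{j<i}r_{\omega_j}$ onto $\mathcal K$. Let $D$ be the number of coordinates of $\mathcal K$. With $I$ rounds and $\alpha=1/(2S\sqrt I)$, the average regret against $\omega^*$ is at most $4DS/\sqrt I$ (Shalev-Shwartz, 2012). Polynomially many rounds make it at most $1/10$.

To keep bit lengths polynomial, round rewards down to multiples of $1/(10T)$. This changes each inner product by at most $1/10$. Return the iterate with the largest inner product with its own rounded reward. By (10), its latent entropy is at least $J^*-\log(6k^3)-6/5\ge J^*-3\log k-3$. ∎

## 6 The Computational Limit

An MDP is a 1-observable POMDP, so the next theorem shows that the leading term in Theorem 5.1 is optimal.

**Theorem 6.1** (Hardness). *Fix $\varepsilon\in(0,1)$. Suppose a randomized quasi-polynomial-time algorithm, given any deterministic MDP with time-dependent transitions and sufficiently large $T$, produces a trajectory with expected entropy at least $J^*-(1-\varepsilon)\log\log T$. Then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\operatorname{polylog}n})$. A constant loss in polynomial time implies $\mathrm{NP}=\mathrm{RP}$.*

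*Both statements also hold for maximizing $\mathbb EH(\hat p_X)$ over history-dependent policies in deterministic, time-homogeneous POMDPs.*

*Proof.* We use the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998). For $\theta\in(0,1/2)$, they map a 3SAT formula of size $n$, in time $n^{O(\log(1/\theta))}$, to a bipartite graph with edge set $E$, an alphabet $\Sigma$ of size $\theta^{-O(1)}$, and maps $\phi_e:\Sigma\to\Sigma$. An assignment of symbols to vertices satisfies $e$ if $\phi_e$ sends the left symbol to the right one. If the formula is satisfiable, some assignment satisfies all edges. Otherwise, none satisfies more than a $\theta$ fraction. Fix an integer $d\ge2$ and take $\theta=1/(2d^2)$.

*A base graph.* Identify $\Sigma$ with distinct nonzero vectors of $\mathbb F_2^b$, where $2^b=O(|\Sigma|)$. The label set is $\mathcal Y=E\times\mathbb F_2^b$, and we put $Y=|\mathcal Y|$.

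The layered graph $D_1$ processes the vertices in order. For each vertex it offers one path per symbol $a$. For a left vertex, the nodes of this path carry the labels $(e,z)$ with $e$ incident to the vertex and $\langle\phi_e(a),z\rangle=0$. For a right vertex, they carry those with $\langle a,z\rangle=1$. Complete paths correspond to assignments and have $Y$ nodes. A satisfying assignment uses each label exactly once.

Suppose the formula is unsatisfiable. We claim that the average label distribution $p$ of any $r\le d$ complete paths obeys
$$\log Y-H(p)\ge\frac1{16r}.\tag{11}$$
For an edge $e$, consider the $r$ projected left symbols $\alpha_i$ and the $r$ right symbols $\beta_i$. If each vertex picks a random one of its $r$ symbols, an edge whose two lists intersect is satisfied with probability at least $r^{-2}$. So the lists intersect on at most an $r^2\theta\le1/2$ fraction of the edges.

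With $\chi_a(z)=(-1)^{\langle a,z\rangle}$, the label $(e,z)$ occurs
$$K(e,z)=r+\tfrac12\sum_i\big(\chi_{\alpha_i}(z)-\chi_{\beta_i}(z)\big)\in[0,2r]$$
times. When the lists are disjoint, Parseval's identity gives $\mathbb E_z(K-r)^2\ge r/2$. Since $y\log y-y+1\ge(y-1)^2/4$ on $[0,2]$,
$$\log Y-H(p)=\mathbb E_{e,z}\Big[\frac Kr\log\frac Kr\Big]\ge\frac12\cdot\frac14\cdot\frac1{2r}.$$
This is (11).

*Composition.* Obtain $D_{j+1}$ from $D_j$ by replacing each node of label $y$ with a copy of $D_1$ whose labels are prefixed by $y$. Complete paths in $D_d$ have $Y^d$ nodes, with labels in $\mathcal Y^d$. If the formula is satisfiable, some path has no repeated label.

Otherwise, fix any complete path. Let $Z_j(y)$ count the label $y\in\mathcal Y^j$ on the induced path in $D_j$, and put
$$p_j=Z_j/Y^j,\qquad\Delta_j=j\log Y-H(p_j)=\mathbb E_{p_j}\log Z_j,\qquad\Delta_0=0.$$
Given $y$, the law of the next coordinate is the average over $Z_j(y)$ paths of $D_1$. The chain rule, (11) and Jensen's inequality give $\Delta_{j+1}\ge\Delta_j$ and
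$$\Delta_{j+1}-\Delta_j\ge\frac1{16}\mathbb E_{p_j}\Big[\frac1{Z_j}-\frac1d\Big]\ge\frac1{16}\Big(e^{-\Delta_j}-\frac1d\Big).$$
As long as $e^{\Delta_j}\le d/2$, this implies $e^{\Delta_{j+1}}\ge e^{\Delta_j}+1/32$. Therefore $\Delta_d\ge\log(d/32)$.

*The environments.* Define the *deficit* of a sequence as the logarithm of its length minus its empirical entropy. Prepend to $D_d$ a start node with a fresh label. For a satisfiable formula, some path has deficit 0. For an unsatisfiable one, every path has deficit at least $\log(d/32)-1$. Taking nodes as states and labels as observations gives the time-homogeneous POMDP.

For the MDP, let $W=|\Sigma|^d$ bound the width of the layers, and number the nodes of each layer in $\mathbb Z_W$. Replace node $i$, of label $y$, by the run of states $(y,i+1),\dots,(y,i+W)$. The time and the state determine the node, so time-dependent transitions can enforce the graph. Each state $(y,\cdot)$ is visited as often as the label $y$ was. The deficit is therefore unchanged.

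Both instances have size $n^{O(d\log d)}$. Take $d=\lceil\log^cn\rceil$ with $c/(c+1)>1-\varepsilon/2$. Then $\log\log T\le(c+1+o(1))\log\log n$. For large $n$, every trajectory of an unsatisfiable instance thus has deficit at least $(1-\varepsilon/2)\log\log T$.

On a satisfiable instance, the assumed algorithm has expected deficit at most $(1-\varepsilon)\log\log T$. By Markov's inequality, its deficit is below $(1-\frac34\varepsilon)\log\log T$ with probability at least $\varepsilon/4$. Repeating it decides 3SAT with one-sided error. For a constant loss, the same argument applies with a large constant $d$. ∎

## 7 Related Work

**State Entropy Maximization.** Hazan et al. (2019) optimize the entropy of the expected state distribution. The single-trajectory objective and its NP-hardness are due to Mutti et al. (2022), and Mutti et al. (2023) study general convex utilities in finite trials. Under partial observability, Zamboni et al. (2024a) study observation entropy, and Zamboni et al. (2024b) study the entropy of states sampled from beliefs. Both use policy gradients.

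**POMDPs.** Observability was introduced by Even-Dar et al. (2007). The approximation of an observable POMDP by a window model is due to Golowich et al. (2022), who treat additive rewards. Dobson et al. (2026) obtain quasi-polynomial planning under a decodability condition.

**Noise Correction.** Solving $\mathbb Og=f$ to debias a reward follows the method of unbiased estimators for label noise (Natarajan et al., 2013). Pseudo-counts are a familiar exploration device (Bellemare et al., 2016). Averaging over signs, as in Lemma 4.1, is classical in the study of $\ell_1$ subspaces of $L_1$ (see Dor, 1975).

**Non-Additive Objectives.** Chekuri & Pál (2005) gave a quasi-polynomial logarithmic approximation for submodular orienteering, and a recent preprint (arXiv:2612.31745) achieves a logarithmic ratio in polynomial time. For submodular MDPs (Prajapat et al., 2024), Rohwedder & Zenklusen (2026) obtain a logarithmic ratio in quasi-polynomial time and $O(T^\varepsilon)$ in polynomial time. These guarantees are multiplicative. As entropy is at most $\log T$, a logarithmic ratio certifies only a constant amount of it. Our contexts borrow the dyadic recursion of Chekuri & Pál and the conditioning on a few earlier positions used by Rohwedder & Zenklusen.

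**Proof Techniques.** Theorem 5.5 combines the Dirichlet-form expression for hitting probabilities of non-reversible chains (see Gaudillière & Landim, 2014) with Rademacher–Menshov chaining. Theorem 6.1 uses a covering gadget in the style of Feige (1998) and recursive composition in the style of Halperin & Krauthgamer (2003).

## 8 Conclusions

We have determined two limits of single-trajectory exploration with a $\gamma$-observable sensor. The best worst-case gap of an observation objective is $\log(1/\gamma)$, up to an additive constant. The best loss attainable in quasi-polynomial time is $(1\pm o(1))\log\log T$, under a standard complexity assumption.

Two questions remain open. In polynomial time, the best coefficient of $\log\log T$ for MDPs lies between 1 and 3. Our hardness proof for state entropy also uses time-dependent transitions, so a smaller loss may be possible for time-homogeneous dynamics. The results are theoretical, and the additive constants have not been optimized.

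## A Missing Proofs

*Proof of Lemma 5.2.* If $\sigma:=\sigma(t)=0$, the two laws coincide. Otherwise, condition on the entire process up to $x_\sigma$. The remainder is a POMDP started at the known state $s_\sigma$ and run under some policy.

Let $b$ and $b'$ be the posteriors of $s_{\sigma+L}$ obtained from the point mass at $s_\sigma$ and from the uniform prior. Fact 2.1(a) gives $\mathbb E\|b-b'\|_1\le\delta$.

Given the history up to $x_{\sigma+L}$, continue the same policy until time $t$, once from $b$ and once from $b'$. Let $A$ collect the new actions and observations. Let $B=(s_t,e_t)$, which depends only on states after time $\sigma+L$. The two joint laws $P,Q$ of $(A,B)$ satisfy $\|P-Q\|_1\le\|b-b'\|_1$. By the triangle inequality,
$$\mathbb E_{A\sim P}\|P(\cdot|A)-Q(\cdot|A)\|_1\le2\|P-Q\|_1.$$
Here $P(\cdot|A)=\operatorname{Law}(B|\mathcal G_t)$. Also $Q(\cdot|A)=\beta(\cdot|z_t)$, because the policy's factors cancel in Bayes' rule. ∎

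*Proof of Lemma 5.3.* Put $a_\ell=\kappa2^\ell$. We must bound $\sum_\ell C_\ell\log(N/a_\ell)$. Terms with $a_\ell\ge N$ are nonpositive. For the others,
$$C_\ell\log\frac N{a_\ell}\le\frac{C_\ell^2}{a_\ell}+\frac{a_\ell}4\log^2\frac N{a_\ell}.$$
Each interval $[2^{-i-1}N,2^{-i}N)$ contains at most one $a_\ell$. The last terms therefore sum to at most
$$\frac N4(\log2)^2\sum_{i\ge0}2^{-i}(i+1)^2=3(\log2)^2N\le\frac32N.\qquad∎$$

*Proof of Corollary 5.4.* We follow the explore-or-stop scheme of Kearns & Singh (2002). Put $\epsilon=1/(14T)$. Estimate $\mu$ to $\ell_1$ error $\epsilon/T$ from the unbiased statistics $G(s,x_1)$.

Call a pair $(t,s)$, with $t<T$, *known* once every row $\mathbb P_t(\cdot|s,a)$ has been estimated by a distribution with $\ell_1$ error at most $\epsilon/T$. The estimated model uses these rows and sends unknown pairs to an absorbing state with its own observation. It is $\gamma$-observable. Under any policy, real and estimated trajectories can be coupled to agree up to and including the first unknown pair, except with probability $\epsilon$.

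In each round, use Fact 2.1(b) to find a policy that maximizes the probability of absorption in the estimated model, up to $\epsilon$. Estimate this probability to accuracy $\epsilon$ by simulation.

If the estimate exceeds $4\epsilon$, the policy reaches an unknown pair in the real POMDP with probability at least $2\epsilon$. Some unknown pair therefore has probability at least $2\epsilon/(ST)$. For each $t$ and $a$, run the policy up to time $t$ and then play $a$ regardless of $x_t$. In these episodes,
$$\mathbb E[G(s,x_t)\,G(s',x_{t+1})]=\Pr(s_t=s)\,\mathbb P_t(s'|s,a),$$
and the product is at most $\gamma^{-2}$ in absolute value. By Hoeffding's inequality, polynomially many episodes identify an unknown pair of probability at least $\epsilon/(ST)$ and make it known. This case occurs at most $ST$ times.

Otherwise, stop. Every policy is then absorbed with probability at most $6\epsilon$, so its real and estimated latent trajectory laws are within $7\epsilon$ in total variation. Its latent entropies in the two models differ by at most $7\epsilon\log T\le1/2$. Applying Theorem 5.1 to the estimated model thus adds at most 1 to the loss. A union bound over all estimates gives the stated probability. ∎
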